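# Analysis of Variational Bayesian Latent Dirichlet Allocation with a Large Vocabulary: Sharp Sparsity Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

*Latent Dirichlet allocation* (LDA) is usually fitted by *variational Bayesian* (VB) learning, which may or may not prune redundant topics. Nakajima et al. (2014) analyzed this behavior for a bounded vocabulary and left the large-vocabulary case open. In this paper, we derive an explicit formula for the VB free energy, with an error bound that is uniform in the vocabulary size $L$, the number $M$ of documents, the document length, and the number of fitted topics. For $L/M\to\ell$ and Dirichlet hyperparameters $(\alpha,\eta)$, the formula yields transitions at $\alpha=\frac12+\ell\min(\eta,\frac12)$ and $\alpha=\frac12+\ell\eta$. Between them lies an intermediate phase, in which the word frequencies determine the size of the redundant topics. It follows that *VB can be sparser than MAP when there are more word types than documents*. The formula also corrects the leading terms previously reported for a large vocabulary.

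## 1 Introduction

*Latent Dirichlet allocation* (LDA) [3] describes each document of a corpus as a mixture of shared word distributions, called *topics*. The true number of topics is unknown, so one often fits too many and hopes that *variational Bayesian* (VB) learning removes the redundant ones.

This effect is well understood in several models of fixed dimension. For mixtures, Watanabe and Watanabe [15] found a threshold in the Dirichlet hyperparameter, Wang and Yang [13] proved matching free energy bounds, and Pham et al. [10] obtained limit laws. Kohjima and Watanabe [6] treated non-negative matrix factorization of fixed size.

For LDA, the closest work is that of Nakajima, Sato, Sugiyama, Watanabe, and Kobayashi [8]. Their Theorem 1 describes the VB free energy in four limits. In the two limits with a bounded vocabulary, the leading term is expressed through the unknown support of the solution, and sufficient conditions for sparsity and density are deduced. These conditions leave a gap when $\eta>\frac12$. In the two limits with a growing vocabulary, the sparsity of the solution is posed as an open problem.

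In this paper, we replace the four statements by one finite-sample formula, under regularity conditions on the true topics. Its remainder is of the order of the number of parameters, up to an explicit factor that is bounded in the main cases. The formula reduces the sparsity question to minimizing a convex function of one variable. From it we obtain the thresholds for a large vocabulary, and we show that the gap in [8] contains a separate phase. The documents may be much shorter than the vocabulary. We then extend the analysis to MAP estimation and partially Bayesian learning.

Other analyses of LDA concern different quantities. Hayashi [5] determined the exact Bayes free energy in fixed dimension, and Pati et al. [9] proved risk bounds for VB. Zhong et al. [16] found the order of the mean-field approximation error in high dimensions when the topics are known. These results do not determine which topics VB keeps.

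## 2 Formulation

This section fixes the model and the learning methods.

### 2.1 Latent Dirichlet Allocation

We observe $M$ documents over $L$ word types. Document $m$ has $N^{(m)}$ tokens, of which $X_{lm}$ are of type $l$. We write $N=\min_mN^{(m)}$ and $n=\sum_mN^{(m)}$.

LDA with $H$ topics has parameters $\Theta\in[0,1]^{M\times H}$ and $B\in[0,1]^{L\times H}$. A token of document $m$ takes topic $h$ with probability $\Theta_{mh}$, and then type $l$ with probability $B_{lh}$. The rows of $\Theta$ and the columns of $B$ have independent symmetric Dirichlet priors, with fixed parameters $\alpha>0$ and $\eta>0$, respectively.

### 2.2 Variational Bayesian Learning

VB minimizes the free energy $\langle\log q-\log p(\text{data},z,\Theta,B)\rangle_q$ over distributions $q(\Theta,B)q(z)$, where $z$ collects the topic labels.

The optimal $q(z)$ is a product over tokens, and each factor depends only on the pair $(l,m)$. It is therefore described by an *allocation* $x_{lmh}\ge0$ with $\sum_hx_{lmh}=X_{lm}$. Put

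$$u_{lh}=\sum_mx_{lmh},\qquad v_{mh}=\sum_lx_{lmh},\qquad n_h=\sum_{l,m}x_{lmh}.$$

Optimizing $q(\Theta,B)$ leaves

$$F(x)=\sum_{l,m,h}x_{lmh}\log\frac{x_{lmh}}{X_{lm}}-\log\int p(\Theta|\alpha)p(B|\eta)\prod_{m,h}\Theta_{mh}^{v_{mh}}\prod_{l,h}B_{lh}^{u_{lh}}\,d\Theta\,dB.\tag{1}$$

We write $F=\min_xF(x)$ and call any global minimizer a *solution*. The *share* of topic $h$ is its average posterior mean weight,

$$s_h=\frac1M\sum_m\frac{\alpha+v_{mh}}{H\alpha+N^{(m)}}.\tag{2}$$

### 2.3 Partially Bayesian Learning and MAP Estimation

Following [8], PBA denotes the method that point-estimates $B$, PBB the method that point-estimates $\Theta$, and MAP the method that point-estimates both. The corresponding integrals in (1) become maxima. We require $\eta\ge1$ when $B$ is point-estimated and $\alpha\ge1$ when $\Theta$ is, since the objective is otherwise unbounded below.

## 3 Theoretical Analysis

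We first split the free energy into a fit term and a penalty. We then evaluate its minimum for VB, extend the result to the other methods, and compare it with earlier work.

### 3.1 Explicit Form of Free Energy

Define

$$D=L+M,\qquad d=HD,\qquad T=\log\Big(1+\frac nd\Big),\qquad t_h=\min\Big\{T,\ \log\Big(1+\frac{n_h}D\Big)\Big\}.$$

Here $d$ counts the parameters, and $t_h\in[0,T]$ is the logarithmic size of topic $h$. An empty topic has $t_h=0$, and a topic of at least average size has $t_h=T$. For VB, set

$$a=\alpha-\tfrac12,\qquad b=\eta-\tfrac12,\qquad c=L\eta-\tfrac12.$$

Let $\Sigma_\Theta=\sum_{m,h}\log(1+v_{mh})$ and $\Sigma_B=\sum_{l,h}\log(1+u_{lh})$. Stirling's formula gives the following decomposition (Appendix A).

**Lemma 1** *We have $F(x)=Q(x)+R(x)$, where*

$$Q(x)=\min_{B,\Theta}\sum_{l,m,h}x_{lmh}\log\frac{x_{lmh}}{X_{lm}B_{lh}\Theta_{mh}},\tag{3}$$

$$R(x)=M\big(H\alpha-\tfrac12\big)T+c\sum_ht_h-a\Sigma_\Theta-b\Sigma_B+O(d),\tag{4}$$

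*uniformly in $x$. Eq. (4) also holds with $\log(1+n_h/D)$ in place of $t_h$.*

### 3.2 Asymptotic Analysis of VB Solution

The tokens are drawn independently from the columns of $U^*=B^*\Theta^{*\top}$, which has a fixed number $H^*$ of topics. We allow any $H$ with $H^*\le H\le\min(L,M)$. Let $\tilde\beta_l$ and $\tilde\theta_m$ be the rows of $B^*$ and $\Theta^*$, and put

$$\Lambda_{lm}=N^{(m)}U^*_{lm},\qquad S=-\sum_{l,m}X_{lm}\log U^*_{lm}.$$

We assume the following for constants $C_0\ge1$ and $\gamma>0$.

**(A1)** $N^{(m)}\le C_0N$, and there is a probability vector $p$ with $p_l/C_0\le B^*_{lh}\le C_0p_l$ for all $l,h$.

**(A2)** The eigenvalues of $\frac1M\sum_m\tilde\theta_m\tilde\theta_m^\top$ and of $\sum_l\tilde\beta_l\tilde\beta_l^\top/p_l$ are at least $1/C_0$.

**(A3)** (Assumed only if $\min(a,b)<0$.) We have $n\le D^{C_0}$, and for every unit vector $w$ and every $s>0$,

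$$\#\{m:|\tilde\theta_m\cdot w|\le s\}\le C_0(Ms^\gamma+M^{2/3}),\qquad \#\{l:|\tilde\beta_l\cdot w|\le sp_l\}\le C_0(Ls^\gamma+L^{2/3}).$$

The word frequencies $p$ are arbitrary. Words with $p_l=0$ count towards $L$, but are omitted from (A2), (A3), and the rows of $X$ and $\Lambda$. Condition (A2) says that all $H^*$ topics are needed, and (A3) is a general position condition. Section 4 gives examples.

Constants $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\alpha,\eta,H^*,C_0,\gamma$. We write $y_\pm=\max(\pm y,0)$. The remainder will involve the factor

$$\omega=\log^2(2+k),$$

where $k$ is the smallest of $H$, $\min(L,M)/H$, and, provided that $\min_lNp_l\ge1/C_0$, also $T$. Thus $\omega=O(1)$ for bounded $H$, and also for the choice $H=\min(L,M)$ made in [8]. Under the proviso, $\omega=o(T)$ for every $H$ as $T\to\infty$.

An allocation defines a fitted count matrix and its squared Hellinger error:

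$$A_{lm}=\sum_{h:\,n_h>0}\frac{u_{lh}v_{mh}}{n_h},\qquad \mathcal E=\sum_{l,m}\big(\sqrt{A_{lm}}-\sqrt{\Lambda_{lm}}\big)^2.$$

We first bound the gain from fitting noise (Appendix B). A bound of order $dT$ would be useless here, because the penalty has that order.

**Lemma 2** *There is a random variable $Z\ge0$ with $\mathbb EZ\le C\omega d$ such that $Q(x)\ge S+\mathcal E/32-Z$ for all $x$.*

The word frequencies enter through

$$\tau_l=\min\Big\{T,\ \log\Big(1+\frac{np_l}H\Big)\Big\},\qquad W(t)=\sum_l\min(t,\tau_l).$$

Label the topics so that $n_1\ge\dots\ge n_H$. The next lemma controls the penalty of every allocation (Appendix C).

**Lemma 3** *There is a random variable $Z'\ge0$ with $\mathbb EZ'\le Cd$ such that, for all $x$ and all $\varepsilon\in(0,1]$:*

1. *$\Sigma_\Theta\le M\sum_ht_h+Cd$ and $\Sigma_B\le\sum_hW(t_h)+Z'$.*
2. *$D(T-t_{H^*})\le\varepsilon\mathcal E+C_\varepsilon d$.*
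3. *Under (A3), $\Sigma_\Theta\ge H^*MT-\varepsilon\mathcal E-C_\varepsilon d$ and $\Sigma_B\ge H^*W(T)-\varepsilon\mathcal E-C_\varepsilon d$.*

Define the cost of a necessary topic, and the cost of a redundant topic of size $t$, by

$$\Phi^*=(c-aM)T-bW(T),\qquad \Phi(t)=(c-a_+M)t-b_+W(t).$$

The function $\Phi$ is convex and piecewise linear. Let $\Phi_{\min}=\min_{0\le t\le T}\Phi(t)$ and

$$F^\circ=M\big(H\alpha-\tfrac12\big)T+H^*\Phi^*+(H-H^*)\Phi_{\min}.\tag{5}$$

Explicit allocations attain this value (Appendix D).

**Lemma 4** $\mathbb E[F-S]\le F^\circ+Cd$.

Together, these lemmas give the main theorem (Appendix E).

**Theorem 1** *There is a random variable $\Xi$ with $\mathbb E\,\Xi\le C\omega H(L+M)$ such that*

$$|F-S-F^\circ|\le\Xi,\tag{6}$$

*and every solution satisfies*

$$\mathcal E+D(T-t_{H^*})+\sum_{h>H^*}\big(\Phi(t_h)-\Phi_{\min}\big)\le\Xi.\tag{7}$$

For example, if $p_l\ge1/(C_0L)$ for all $l$, then $W(t)=Lt+O(L)$. In this case $F=S+\lambda T+O_p(\omega d)$, with

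$$\lambda=M\big(H\alpha-\tfrac12\big)+H^*\Big\{\tfrac{L-1}2-M\big(\alpha-\tfrac12\big)\Big\}+(H-H^*)\min\Big\{0,\ L\min\big(\eta,\tfrac12\big)-\tfrac12-M\big(\alpha-\tfrac12\big)\Big\}.$$

Eq. (7) determines the sparsity of the solution (Appendix F). We write $Y\asymp_py$ if $\log(Y/y)=O_p(1)$.

**Corollary 1** *Let $L,M\to\infty$ with $L/M\to\ell\in(0,\infty)$, so that $T=\log(1+N/H)+O(1)$. Put*

$$\alpha_{\rm sparse}=\tfrac12+\ell\min\big(\eta,\tfrac12\big),\qquad\alpha_{\rm dense}=\tfrac12+\ell\eta.$$

*Define $t^*$ and $s^*$ as follows.*

- *Sparse phase: if $\alpha<\alpha_{\rm sparse}$, then $t^*=0$ and $s^*=1/N$.*
- *Intermediate phase: if $\alpha_{\rm sparse}<\alpha<\alpha_{\rm dense}$ and $p_l\propto l^{-\zeta}$ for a fixed $\zeta\ge0$, then $t^*=\tau_L$ and $s^*=1/N+Lp_L$.*
- *Dense phase: if $\alpha>\alpha_{\rm dense}$, then $t^*=T$ and $s^*=1$.*

*In each phase,*

$$\frac1H\sum_{h>H^*}|t_h-t^*|=O_p(\omega).$$

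*If $H$ is fixed, then moreover $s_h\asymp_p1$ for $h\le H^*$, and $s_h\asymp_ps^*$ for $h>H^*$.*

Let $H$ be fixed and let $N\to\infty$, however slowly. Exactly $H^*$ topics then keep a share of order one in the sparse phase, and all $H$ do in the dense phase.

For $H=\min(L,M)$, consider the geometric mean of $1+n_h/M$ over the redundant topics. It is $O_p(1)$ in the sparse phase, and of order $1+N/L$ in the dense phase.

The argument of Appendix F also covers extreme ratios. The bound on $\frac1H\sum_{h>H^*}|t_h-t^*|$ holds with $t^*=0$ for every $\alpha$ when $L/M\to\infty$. It holds with $t^*=T$ for $\alpha>\frac12$ when $L/M\to0$.

### 3.3 Asymptotic Analysis of PBA, PBB, and MAP

Point estimation changes only the coefficients in (4), which leads to the following theorem (Appendix G).

**Theorem 2** *Theorem 1 holds for PBA, PBB, and MAP with $(a,b,c)$ as in Table 1, after a constant depending only on $(L,M,H,\alpha,\eta)$ is added to $F$. For PBB and MAP, the first term of (5) becomes $MH(\alpha-1)T$. Corollary 1 holds with the thresholds in Table 1 and with $s_h$ defined by (2), except that no sparse phase is asserted for PBA.*

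Table 1: Coefficients, and thresholds for $L/M\to\ell$.

| Method | $a$ | $b$ | $c$ | $\alpha_{\rm sparse}$ | $\alpha_{\rm dense}$ |
|---|---|---|---|---|---|
| VB | $\alpha-\frac12$ | $\eta-\frac12$ | $L\eta-\frac12$ | $\frac12+\ell\min(\eta,\frac12)$ | $\frac12+\ell\eta$ |
| PBA ($\eta\ge1$) | $\alpha-\frac12$ | $\eta-1$ | $L(\eta-1)$ | $\frac12$ | $\frac12+\ell(\eta-1)$ |
| PBB ($\alpha\ge1$) | $\alpha-1$ | $\eta-\frac12$ | $L\eta-\frac12$ | $1+\ell\min(\eta,\frac12)$ | $1+\ell\eta$ |
| MAP ($\alpha,\eta\ge1$) | $\alpha-1$ | $\eta-1$ | $L(\eta-1)$ | $1$ | $1+\ell(\eta-1)$ |

Integrating out $\Theta$ lowers the thresholds by $\frac12$, an offset already observed in [1, 8]. For $\eta\ge1$, integrating out $B$ raises them by $\ell/2$. The second effect is the larger one exactly when $\ell>1$.

For instance, take $\eta\ge1$, $\zeta<1$, $1<\alpha<(1+\ell)/2$, fixed $H$, and $N\to\infty$. Then VB keeps $H^*$ topics, while MAP keeps all $H$.

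### 3.4 Discussion

The thresholds in Table 1 are the formal limits of the sufficient conditions stated in [8] for fixed $L$ and $M$, when each true topic occurs in every document. Our results show that they remain valid when the dimensions grow, and that both ends of the gap can be phase boundaries. Duplicating a topic and splitting its vocabulary, which we use in Lemma 4, are ideas from [8]. The split that depends on word frequency, and the matching lower bound over all allocations, are added here.

Theorem 1 also corrects the last two statements of Theorem 1 in [8]. Those statements take $H=\min(L,M)$ and $L\asymp N$, and assert the leading terms $HL\eta\log N$ and $H(M\alpha+L\eta)\log N$. In this setting $T$ and $\omega$ are bounded, so (6) gives $F-S=O_p(LM)$, which is of smaller order. The discrepancy comes from the prior normalizers $H\log\Gamma(L\eta)$ and $M\log\Gamma(H\alpha)$. Lemma 3 of [8] absorbs them into an $O(d)$ remainder, although they have orders $HL\log L$ and $MH\log H$.

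For $\alpha<\frac12$, the cost $\Phi$ contains no term proportional to $M$, so pruning is driven by the vocabulary alone. The following example shows that the sparse phase does not extend to $\ell=0$ (Appendix H).

**Proposition 1** *Let $L=H=2$, $H^*=1$, $U^*_{lm}=\frac12$, $N^{(m)}=M=N\to\infty$, and $\alpha<\frac12$. There is an $\varepsilon>0$ such that, with probability tending to one, every VB solution has $\min(n_1,n_2)\ge\varepsilon n$.*

Thus the sparsity asserted in the last sentence of Corollary 1 in [8] can fail.

## 4 Illustration

We illustrate the results analytically with power-law frequencies $p_l\propto l^{-\zeta}$.

For $H^*=1$, the conditions on $B^*$ and $\Theta^*$ are automatic. For general $H^*$, draw the $\tilde\theta_m$ independently from a fixed Dirichlet distribution. Take $B^*_{lh}\propto p_lY_{lh}$, with independent $Y_{lh}$ uniform on $[1,2]$. For suitable $C_0$ and $\gamma$ and large $L,M$, the conditions then hold with probability as close to one as desired. Indeed, (A2) follows from the law of large numbers, or, for its second matrix when $\zeta>1$, from the first $H^*$ words alone. The counts in (A3) follow from uniform convergence over slabs, each of which has probability $O(s^\gamma)$.

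Take $L=2M$, $N^{(m)}=M=N$, $\eta=1$, and fixed $H>H^*$. Table 2 lists the resulting shares.

Table 2: Order of the share of each redundant topic.

| | VB, $\alpha<\frac32$ | VB, $\frac32<\alpha<\frac52$ | VB, $\alpha>\frac52$ | MAP, $\alpha>1$ |
|---|---|---|---|---|
| $\zeta<1$ | $N^{-1}$ | $1$ | $1$ | $1$ |
| $\zeta=1$ | $N^{-1}$ | $1/\log N$ | $1$ | $1$ |
| $1<\zeta<2$ | $N^{-1}$ | $N^{1-\zeta}$ | $1$ | $1$ |
| $\zeta\ge2$ | $N^{-1}$ | $N^{-1}$ | $1$ | $1$ |

The first row shows that $\alpha_{\rm sparse}$ cannot be raised, and the last row shows that $\alpha_{\rm dense}$ cannot be lowered. In the middle rows, which include Zipf's law, VB has three distinct phases.

## 5 Conclusion

We derived the VB free energy of LDA uniformly in the dimensions, and obtained sharp sparsity thresholds for a large vocabulary. The ratio $L/M$ decides whether VB or MAP has the higher threshold.

Our results concern global minimizers and true topics satisfying (A1). When $H$ grows, they control the sizes of the redundant topics on average. When the number of tokens per parameter stays bounded, they bound the free energy without identifying its constant, and they separate the phases only if that number is large. The critical values of $\alpha$, and the learning of hyperparameters, remain to be studied.

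---

Throughout the appendices, $r=H^*$.

## A Proof of Lemma 1

The minimum in (3) is attained at $B_{lh}=u_{lh}/n_h$ and $\Theta_{mh}=v_{mh}/N^{(m)}$. For $y\in[0,\infty)^J$ with sum $s$, define

$$G_\xi(y)=\sum_j\phi_\xi(y_j)-\phi_{J\xi}(s),\qquad \phi_\xi(z)=z\log z-z-\log\frac{\Gamma(z+\xi)}{\Gamma(\xi)}.$$

Evaluating the Dirichlet integrals in (1) gives the exact identity

$$R(x)=\sum_mG_\alpha(v_{m\cdot})+\sum_hG_\eta(u_{\cdot h}).\tag{8}$$

The remainder in Stirling's formula for $\log\Gamma(z)$ lies in $[0,1/(12z)]$. Hence

$$\phi_\xi(z)=-z\log(1+\xi/z)-\big(\xi-\tfrac12\big)\log(1+z/\xi)+O(1/\xi).$$

The first term lies in $[-\xi,0]$. For fixed $\xi$, we therefore have, uniformly in $J$ and $y$,

$$G_\xi(y)=\big(J\xi-\tfrac12\big)\log(1+s/J)-\big(\xi-\tfrac12\big)\sum_j\log(1+y_j)+O(J).\tag{9}$$

Insert (9) into (8), and use

$$|\log(1+N^{(m)}/H)-T|\le C+\log(D/M),\qquad 0\le\log\frac{1+n_h/L}{1+n_h/D}\le\log(D/L).$$

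Since $M\log(D/M)\le D$ and $L\log(D/L)\le D$, this proves (4) with $\log(1+n_h/D)$ in place of $t_h$. Finally, $|c|\le CD$ and

$$0\le\sum_h\{\log(1+n_h/D)-t_h\}\le e^{-T}\sum_h(1+n_h/D)=H,\tag{10}$$

which gives (4). $\square$

## B Proof of Lemma 2

We combine several standard devices: averaging the fitted density with the true one [2], symmetrization with a quadratic offset [7], and counting sign patterns of low-rank matrices [11]. Two published results are used.

- *Warren's theorem* [14]. Any $s\ge d$ real polynomials of degree at most two in $d$ variables realize at most $(8es/d)^d$ sign vectors in $\{\pm1\}^s$.
- *Dudley's entropy bound* [12, Corollary 2.2.5]. Let $\mathcal F\subset\mathbb R^n$ contain $0$, lie in the ball of radius $\Delta$ about $0$, and have Euclidean packing numbers $\mathsf D(s)$. For independent random signs $\epsilon_i$, the $L^4$ norm of $\sup_{f\in\mathcal F}\sum_i\epsilon_if_i$ is at most $C\int_0^{2\Delta}\sqrt{\log(1+\mathsf D(s))}\,ds$.

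### B.1 A Local Packing Bound

**Lemma 5** *Let $\mathcal Y\subset[-1,\infty)^n$ lie in the image of a polynomial map $\mathbb R^d\to\mathbb R^n$ of degree at most two. For $y\in\mathcal Y$, put $w=\min(y,1)$ coordinatewise. Let $\Delta\ge1$ and $0<\varepsilon\le1$. Any family of such vectors $w$ with norms at most $\Delta$ and mutual distances at least $\varepsilon\Delta$ has at most $(2/\varepsilon)^{Cd}$ members.*

*Proof.* We apply the random extraction argument of [4] to sparse random hyperplanes. Let $I$ contain each index independently with probability $1/(4\Delta^2)$. Consider the sign of $\xi_0+\sum_{i\in I}\xi_iy_i$, where the $\xi_i$ are independent standard Gaussians. Given $I$, this sign separates $y$ and $y'$ with probability $\vartheta/\pi$, where $\vartheta$ is the angle between $(1,y_I)$ and $(1,y'_I)$.

Take two members $w,w'$ of the family. After interchanging them if necessary, the set $J=\{i:w_i<w_i'\}$ carries at least half of $\|w-w'\|^2$. On $J$ we have $y_i'-y_i\ge w_i'-w_i$. Put $Y=\sum_{I\cap J}(w_i'-w_i)^2$. Let $G$ be the event that $y_I=w_I$ and $\sum_I(w_i^2+w_i'^2)\le3$.

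Fix $i\in J$ and condition on $i\in I$. Then $G$ holds whenever $\sum_{j\in I\setminus\{i\}}(w_j^2+w_j'^2)<1$. By Markov's inequality, this has probability at least $\frac12$. Consequently $\mathbb E[Y1_G]\ge\varepsilon^2/16$.

On $G$ we have $Y\le6$, $\|(1,y_I)\|\le2$, and $\|y'_I-y_I\|\ge\sqrt Y$. Moving $y'_I$ towards $y_I$ until their distance is $\sqrt Y$ does not increase the angle. The two lifted vectors then have norms at most $2$ and $5$, and span a parallelogram of area at least $\sqrt Y$. Thus $\vartheta\ge\sqrt Y/10\ge Y/25$. Each pair is therefore separated with probability at least $\pi_0=\varepsilon^2/(400\pi)$.

Suppose that the family has $P$ members. By a union bound, $s=d+\lceil2\log P/\pi_0\rceil$ independent hyperplanes separate all pairs with positive probability. Warren's theorem gives $P\le(8es/d)^d$. For $z=(\log P)/d$, this implies $e^z\le16e(1+z)/\pi_0$, so $z\le C\log(2/\varepsilon)$. $\square$

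### B.2 Decomposition

Let $\mathcal A$ consist of all sums of $H$ non-negative matrices of rank at most one whose total has column sums $N^{(m)}$. It contains $\Lambda$ and every fitted matrix. Write $\rho=A/\Lambda$ entrywise, and let unindexed sums run over $(l,m)$.

The log-sum inequality gives

$$Q(x)\ge S-\sum X\log\rho.\tag{11}$$

It thus suffices to bound the mean of $Z=\sup_{\mathcal A}\{\sum X\log\rho+\mathcal E/32\}$.

Take $K=C_*(1+k)$, with $C_*$ a sufficiently large constant, and put

$$g=\log\frac{1+\min(\rho,K)}2,\qquad\Psi=-\sum\Lambda g.$$

Since $\sum\Lambda(\rho-1)=0$,

$$\Psi=\sum\Lambda\Big\{\frac{\rho-1}2-g\Big\}=\sum\Lambda\Big\{e^g-1-g+\frac{(\rho-K)_+}2\Big\}.$$

It follows that

$$\Psi\ge\tfrac14\sum\Lambda g^2,\qquad\Psi\ge\tfrac12\sum\Lambda(\rho-K)_+,\qquad\Psi\ge\mathcal E/16.\tag{12}$$

The first inequality uses $g\ge-\log2$. The third uses $y-1-\log y\ge(\sqrt y-1)^2\ge(\sqrt\rho-1)^2/16$ for $y=(1+\rho)/2$.

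Also $\log\rho\le2g+(\log(\rho/K))_+$. Together with (12), this gives $Z\le2Z_1+Z_2$, where

$$Z_1=\sup_{\mathcal A}\Big\{\sum(X-\Lambda)g-\tfrac1{16}\sum\Lambda g^2\Big\},\qquad Z_2=\sup_{\mathcal A}\Big\{\sum X\big(\log(\rho/K)\big)_+-\Psi\Big\}.$$

We show that $\mathbb EZ_1\le Cd\log^2K$ and $\mathbb EZ_2\le Cd$, which proves Lemma 2.

### B.3 The Bounded Part

Put $\nu=1/(32\log K)$ and $f=g+\nu g^2$. Since $|g|\le\log K$, we have $f^2\le2g^2$. Therefore

$$\sum(X-\Lambda)g-2\nu\sum\Lambda g^2=\sum(X-\Lambda)f-\nu\sum(X+\Lambda)g^2\le\sum(X-\Lambda)f-\frac\nu2\sum(X+\Lambda)f^2.$$

Let $f_i$ be the value of $f$ at token $i$. Introduce an independent copy of the corpus, apply Jensen's inequality, and exchange each token with its copy at random. As $2\nu\le\frac1{16}$, this yields

$$\mathbb EZ_1\le2\,\mathbb E\sup_{\mathcal A}\sum_{i=1}^n\Big(\epsilon_if_i-\frac\nu2f_i^2\Big).\tag{13}$$

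Condition on the tokens. The vector with entries $y_i=(\rho_i-1)/(K-1)$ is a quadratic polynomial in the $d$ entries of the factors of $A$. Moreover, $f_i$ is a function of $w_i=\min(y_i,1)$ that vanishes at $0$ and has derivative in $[\frac14,2K]$.

By Lemma 5, for $\Delta\ge1$ the vectors $(f_i)$ of norm at most $\Delta$ have packing numbers $\mathsf D(s)\le(16K\Delta/s)^{Cd}$. Let $Y_\Delta$ be the supremum of $\sum_i\epsilon_if_i$ over these vectors, and put $\sigma^2=d\log K$. Dudley's bound gives $\mathbb EY_\Delta^4\le C\Delta^4\sigma^4$.

Split the class into shells with radii $\Delta_j=2^j\sigma/\nu$, and use $(Y-s)_+\le Y^4/s^3$. The expected supremum in (13) is at most

$$\mathbb EY_{\Delta_0}+\sum_{j\ge1}\mathbb E\big(Y_{\Delta_j}-\nu\Delta_j^2/8\big)_+\le\frac{C\sigma^2}\nu\sum_{j\ge0}4^{-j}\le Cd\log^2K.$$

### B.4 The Large Ratios

Put $\mu=K\Lambda/2$. Use the second inequality in (12) and maximize over each $\rho_{lm}$ separately. This gives

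$$Z_2\le\sum(X-\mu)_+^2/\mu.\tag{14}$$

**When $k=\min(L,M)/H$.** Each term of (14) has mean at most $\operatorname{Var}(X)/\mu\le2/K$. Hence $\mathbb EZ_2\le2LM/K\le Cd$.

**When $k=T$ and $\min_lNp_l\ge1/C_0$.** Here $\Lambda\ge C_0^{-2}$ and $LM\le C_0n$. We have $y_+^2\le2e^y$ and $\mathbb Ee^X\le e^{2\Lambda}$. For large $C_*$, each term of (14) therefore has mean at most $Ce^{-T}$. Hence $\mathbb EZ_2\le Cne^{-T}\le Cd$.

**When $k=H$.** By (A1), the entries within a row of $\Lambda$ differ by at most the factor $C_1=C_0^3$. Let $\chi(s)=(s-K/H)_+/K$, and define

$$Z_3=\sup\sum\big\{X_{lm}\log(1+\chi(y_lz_m))-2C_1\Lambda_{lm}\chi(2y_lz_m)\big\},$$

where the supremum is over $y,z\ge0$ with $\sum_mz_m=M$. We claim that $\mathbb EZ_3\le2D$.

Round $z_m$ up to $z'_m=\lfloor z_m\rfloor+1$. There are at most $\binom{2M}M\le4^M$ possible vectors $z'$. Next, increase $y_l$ to the unique $y'_l$ at which $\sum_m\Lambda_{lm}\chi(y'_lz'_m)$ equals the next larger integer $j_l\ge1$.

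The matrix $\varphi_{lm}=\chi(y'_lz'_m)$ dominates $\chi(y_lz_m)$ and is determined by $(z',j)$. With $|j|=\sum_lj_l$, independence of the tokens gives

$$\mathbb E\exp\Big(\sum X\log(1+\varphi)\Big)\le\exp\Big(\sum\Lambda\varphi\Big)=e^{|j|}.$$

Sum over $(z',j)$, use $\sum_{i\ge1}e^{-i}<1$, and apply Jensen's inequality. We obtain

$$\mathbb E\sup_{z',j}\Big\{\sum X\log(1+\varphi)-2|j|\Big\}\le M\log4.$$

By convexity, $\chi(y_lz_m')\le\frac12\chi(2y_lz_m)+\frac12\chi(2y_l)$ and $\chi(2y_l)\le\frac1M\sum_m\chi(2y_lz_m)$. Thus $|j|\le L+C_1\sum\Lambda\chi(2y_lz_m)$, and the claim follows.

Now write $A=\sum_hA^{(h)}$ with non-negative terms of rank at most one. Put $Y^{(h)}_{lm}=A^{(h)}_{lm}/\min_{m'}\Lambda_{lm'}$. Each $Y^{(h)}$ has the form $y_lz_m$, and $\rho\le\sum_hY^{(h)}\le C_1\rho$. Therefore

$$\big(\log(\rho/K)\big)_+=\log\big(1+(\rho-K)_+/K\big)\le\sum_h\log\big(1+\chi(Y^{(h)})\big).$$

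If $K\ge8C_1H$, then $\chi(2Y^{(h)})>0$ forces $\rho\ge4$. Hence

$$\sum_h\chi(2Y^{(h)})\le\frac{2C_1}K\rho\,1\{\rho\ge4\}\le\frac{8C_1}K(\sqrt\rho-1)^2.$$

If also $K\ge256C_1^2$, the third inequality in (12) gives $Z_2\le HZ_3$. Thus $\mathbb EZ_2\le2d$. $\square$

## C Proof of Lemma 3

**Part 1.** Jensen's inequality gives $\Sigma_\Theta\le M\sum_h\log(1+n_h/M)$. The first bound follows from (10) and $M\log(D/M)\le D$.

For the second bound, apply $\log y\le s+ye^{-s}$ with $s=\min(t_h,\tau_l)$:

$$\Sigma_B\le\sum_hW(t_h)+\sum_{l,h}(1+u_{lh})\Big\{e^{-T}+\frac1{1+n_h/D}+\frac1{1+np_l/H}\Big\}.$$

The first two terms in braces contribute at most $d$ each. The third contributes $\sum_l(H+\sum_mX_{lm})/(1+np_l/H)$. This does not depend on $x$ and has mean at most $C_0HL$.

**A distance estimate.** Let $E$ be a subspace of dimension less than $r$ in the space of column vectors. Choose a unit $z\in\mathbb R^r$ such that the vector $y_l=\tilde\beta_l\cdot z/p_l$ is orthogonal to $E$. Then $\|y\|_\infty\le C$ and

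$$y\cdot\Lambda_{\cdot m}=N^{(m)}\,\tilde\theta_m^\top\Big(\sum_l\tilde\beta_l\tilde\beta_l^\top/p_l\Big)z.$$

By (A2), there is a unit vector $w$, depending on $E$, such that the $\ell_1$ distance satisfies

$$\operatorname{dist}_1(\Lambda_{\cdot m},E)\ge N^{(m)}|\tilde\theta_m\cdot w|/C\quad\text{for all }m.\tag{15}$$

For a subspace $E$ of row vectors, use $y_m=N\tilde\theta_m\cdot z/N^{(m)}$ instead. This gives a unit vector $w$ with

$$\operatorname{dist}_1(\Lambda_{l\cdot},E)\ge n|\tilde\beta_l\cdot w|/C\quad\text{for all }l.\tag{16}$$

**Part 2.** Apply (15) to the span of $u_{\cdot1},\dots,u_{\cdot,r-1}$. By (A2), $\sum_m|\tilde\theta_m\cdot w|\ge\sum_m(\tilde\theta_m\cdot w)^2\ge M/C_0$. Hence

$$Hn_r\ge\sum_{h\ge r}n_h\ge n/C-\|A-\Lambda\|_1\ge n/C-2\sqrt{n\mathcal E}.$$

So either $n_r\ge n/(2CH)$ or $\mathcal E\ge n/(16C^2)$. In the first case, $T-t_r=O(1)$. In the second case, use

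$$DT\le D\log(1+n/D)\le\varepsilon'n+D\log(1/\varepsilon'),\qquad\varepsilon'=\varepsilon/(16C^2).$$

**Part 3.** Fix a word $l$. Let $\sigma_l=\sum_m\Lambda_{lm}\asymp np_l$, and let $\mathcal E_l$ be the contribution of row $l$ to $\mathcal E$. Let $\delta_l\sigma_l$ be the least $\ell_1$ distance from $\Lambda_{l\cdot}$ to a span of $r-1$ of the vectors $v_{\cdot h}$. Then $0\le\delta_l\le1$.

If $\mathcal E_l\le\delta_l^2\sigma_l/36$, then

$$\|A_{l\cdot}-\Lambda_{l\cdot}\|_1\le2\sqrt{\sigma_l\mathcal E_l}+\mathcal E_l\le\delta_l\sigma_l/2.$$

The row $A_{l\cdot}$ is a combination of the probability vectors $v_{\cdot h}/n_h$ with coefficients $u_{lh}$. Its $r$-th largest coefficient is thus at least $\delta_l\sigma_l/(2H)$.

Otherwise, $\varepsilon\mathcal E_l\ge r\log(1+\delta_l^2\sigma_l)-C_\varepsilon$. In both cases,

$$\sum_h\log(1+u_{lh})+\varepsilon\mathcal E_l\ge r\log\Big(1+\frac{\delta_l^2\sigma_l}H\Big)-C_\varepsilon\ge r\tau_l-r\min\Big\{T,\,2\log\frac1{\delta_l}\Big\}-C'_\varepsilon.\tag{17}$$

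There are at most $H^{r-1}$ spans. By (16) and (A3), at most $CH^{r-1}(Ls^\gamma+L^{2/3})$ words have $\delta_l\le s$. Consequently,

$$\begin{aligned}\sum_l\min\Big\{T,\,2\log\frac1{\delta_l}\Big\}&\le\int_0^T\min\big\{L,\ CH^{r-1}(Le^{-\gamma t/2}+L^{2/3})\big\}\,dt\\&\le CL\log(2H)+T\min\{L,\ CH^{r-1}L^{2/3}\}.\end{aligned}$$

If $T\le H$, the last term is at most $d$. If $T>H$, it is at most $CT^rL^{2/3}\le CD$, because $T\le C\log D$. Summing (17) and using $W(T)=\sum_l\tau_l$ proves the bound on $\Sigma_B$.

For $\Sigma_\Theta$, interchange rows and columns and use (15). The column masses satisfy $\log(1+N^{(m)}/H)\ge T-C$, so $T$ replaces $\tau_l$ in (17). $\square$

## D Proof of Lemma 4

We first make the true weights positive. Let $\delta=1/(2C_0^2)$, and let $\bar\beta$ be the average column of $B^*$. Set

$$\Theta'_{mh}=(1-\delta)\Theta^*_{mh}+\delta/r,\qquad B'_{lh}=(B^*_{lh}-\delta\bar\beta_l)/(1-\delta).$$

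These are stochastic matrices with $B'\Theta'^\top=U^*$, $\Theta'_{mh}\asymp1$, and $B'_{lh}\asymp p_l$.

We keep topics $2,\dots,r$ and distribute topic 1 over the labels $\mathcal J=\{1,r+1,\dots,H\}$. Given deterministic weights $\pi_{lh}\ge0$ with $\sum_{h\in\mathcal J}\pi_{lh}=1$, put

$$\Lambda^{(h)}_{lm}=\begin{cases}N^{(m)}B'_{lh}\Theta'_{mh},&2\le h\le r,\\ \pi_{lh}N^{(m)}B'_{l1}\Theta'_{m1},&h\in\mathcal J,\end{cases}\qquad x_{lmh}=X_{lm}\frac{\Lambda^{(h)}_{lm}}{\Lambda_{lm}}.$$

There are stochastic matrices $B,\Theta$ with $\Lambda^{(h)}_{lm}=N^{(m)}B_{lh}\Theta_{mh}$ for all $h$. Substituting them into (3) gives $Q(x)\le S$.

Let $Y$ be a sum of independent $[0,1]$-valued variables, with mean $\mu$. Then

$$\mathbb E\frac1{1+Y}=\int_0^\infty e^{-s}\,\mathbb Ee^{-sY}ds\le\int_0^\infty e^{-s-\mu(1-e^{-s})}ds\le\frac2{1+\mu}.$$

Applying Jensen's inequality twice gives $-\log2\le\mathbb E\log(1+Y)-\log(1+\mu)\le0$. This applies to $u_{lh}$, $v_{mh}$, and $n_h/D$.

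Denote means by bars. Since $\bar v_{mh}\asymp\bar n_h/M$, Lemma 1 yields

$$\mathbb ER(x)=M\big(H\alpha-\tfrac12\big)T+\sum_h\Pi_h+O(d),$$

where

$$\Pi_h=(c-aM)\log(1+\bar n_h/D)-b\sum_l\log(1+\bar u_{lh}).$$

As in (10), $\sum_l\{\log(1+np_l/H)-\tau_l\}\le e^{-T}(L+n/H)\le D$. Hence

$$\sum_l\log(1+np_l)=W(T)+O(D\log2H).\tag{18}$$

A topic with $\bar u_{lh}\asymp np_l$ for all $l$ therefore has $\Pi_h=\Phi^*+O(d)$. This covers topics $2,\dots,r$. It remains to choose $\pi$ so that

$$\sum_{h\in\mathcal J}\Pi_h\le\Phi^*+(H-r)\Phi_{\min}+O(d).$$

**When $a<0$ or $\Phi_{\min}=0$.** Take $\pi_{l1}=1$, so that $\Pi_1=\Phi^*+O(d)$ and $\Pi_h=0$ for $h>r$. This suffices if $\Phi_{\min}=0$. If $a<0$, then $c-b_+L\ge-\frac12$ gives $\Phi_{\min}\ge-T/2$, and $T=O(D)$ by (A3). So the choice suffices in that case too.

**When $a\ge0$ and $b\ge0$.** Let $t$ minimize $\Phi$, and take

$$\pi_{lh}=e^{-(\tau_l-t)_+}/(2H)\qquad(h>r).$$

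Then $\pi_{l1}\ge\frac12$, so $\Pi_1=\Phi^*+O(d)$. For $h>r$ we have $\bar u_{lh}\asymp(np_l/H)e^{-(\tau_l-t)_+}$, and hence $\log(1+\bar u_{lh})\ge\min(t,\tau_l)-C$. Furthermore,

$$e^{t-T}\le e^{-(\tau_l-t)_+}\le e^{t-\tau_l},\qquad\sum_l\frac{np_l}He^{-\tau_l}\le L+\frac nHe^{-T}\le2D.$$

These bounds give $\log(1+\bar n_h/D)=t+O(1)$. Thus $\Pi_h\le\Phi(t)+O(D)$.

**When $a\ge0>b$ and $\Phi_{\min}<0$.** Here $\Phi_{\min}=(c-aM)T$. Lay intervals of lengths $B'_{l1}$ end to end on $[0,1]$, and cut $[0,1]$ into $|\mathcal J|$ equal pieces. Let $\pi_{lh}$ be the fraction of interval $l$ that lies in piece $h$. Then $\bar n_h\asymp n/H$ for all $h\in\mathcal J$.

Each uncut word belongs to one piece, and the cut words account for at most $2H$ pairs $(l,h)$. By (18) and (A3),

$$\sum_{h\in\mathcal J}\sum_l\log(1+\bar u_{lh})\le W(T)+O(d)+2H\log(1+n)=W(T)+O(d).$$

Therefore $\sum_{h\in\mathcal J}\Pi_h\le(H-r+1)(c-aM)T-bW(T)+O(d)$, as required. $\square$

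## E Proof of Theorem 1

In (4), apply Part 1 of Lemma 3 to each of $a,b$ that is non-negative, and Part 3 to each that is negative. For every $x$, this gives

$$R(x)\ge M\big(H\alpha-\tfrac12\big)T+\sum_h\Phi(t_h)+r\{a_-MT+b_-W(T)\}-C\varepsilon\mathcal E-CZ'-C_\varepsilon d.$$

The function $\Phi$ is $CD$-Lipschitz, so $\Phi(t_h)\ge\Phi(T)-CD(T-t_r)$ for $h\le r$. Also, $\Phi(T)+a_-MT+b_-W(T)=\Phi^*$.

Add the bound of Lemma 2, use Part 2 of Lemma 3, and fix $\varepsilon$ small enough. We obtain

$$F(x)-S-F^\circ+\Xi_1\ge\frac{\mathcal E}{64}+D(T-t_r)+\sum_{h>r}\big(\Phi(t_h)-\Phi_{\min}\big)\ge0,\tag{19}$$

where $\Xi_1=Z+CZ'+Cd$ has mean at most $C\omega d$.

Thus $\Xi_2=F-S-F^\circ+\Xi_1$ is non-negative, and Lemma 4 gives $\mathbb E\,\Xi_2\le C\omega d$. At a solution, the left side of (19) equals $\Xi_2$. Both (6) and (7) follow with $\Xi=\Xi_1+64\,\Xi_2$. $\square$

## F Proof of Corollary 1

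The slopes of $W$ lie in $[0,L]$. Hence the slopes of $\Phi$ lie between

$$\kappa_1=c-a_+M-b_+L=M\{\ell\min(\eta,\tfrac12)-a_++o(1)\}$$

and

$$\kappa_2=c-a_+M=M\{\ell\eta-a_++o(1)\}.$$

In the sparse phase, $\kappa_1/D$ has a positive limit and $\Phi(t)-\Phi_{\min}\ge\kappa_1t$. In the dense phase, $\kappa_2/D$ has a negative limit and $\Phi(t)-\Phi_{\min}\ge|\kappa_2|(T-t)$.

In the intermediate phase, $0\le\tau_l-\tau_L\le\zeta\log(L/l)$ and $\sum_l\log(L/l)\le L$. So $W(t)$ is within $\zeta L$ of $L\min(t,\tau_L)$. Up to an error of order $\zeta L$, the function $\Phi$ thus has slope $\kappa_1<0$ before $\tau_L$ and slope $\kappa_2>0$ after it. Hence

$$\Phi(t)-\Phi_{\min}\ge\min(|\kappa_1|,\kappa_2)\,|t-\tau_L|-C\zeta L,$$

and the coefficient is of order $D$. In all three phases, (7) now gives $\sum_{h>r}|t_h-t^*|=O_p(\omega H)$.

If $H$ is fixed, then $\omega H=O(1)$, and (7) also gives $T-t_h=O_p(1)$ for $h\le r$. By (2), $s_h\asymp(1+n_h/M)/N\asymp e^{t_h}/N$. The statement on the shares follows from $e^T\asymp N$ and, for power-law frequencies, $e^{\tau_L}\asymp1+NLp_L$. $\square$

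## G Proof of Theorem 2

Suppose that a probability vector of length $J$, with Dirichlet parameter $\xi\ge1$, is point-estimated. Put $\xi'=\xi-1$. Up to the prior normalizer, the term $G_\xi(y)$ in (8) becomes

$$\sum_jy_j\log\frac{y_j}s-\sum_j(y_j+\xi')\log\frac{y_j+\xi'}{s+J\xi'}.$$

This vanishes if $\xi'=0$. Otherwise it equals

$$J\xi'\log J+\sum_j\tilde\phi_{\xi'}(y_j)-\tilde\phi_{J\xi'}(s),\qquad\tilde\phi_\xi(z)=-z\log(1+\xi/z)-\xi\log(1+z/\xi).$$

After the constant is removed, (9) is therefore replaced by

$$J\xi'\log(1+s/J)-\xi'\sum_j\log(1+y_j)+O(J).$$

This proves Lemma 1 with the coefficients stated in Theorem 2.

Lemmas 2 and 3 do not depend on the method. Appendices D and E use only that $a,b=O(1)$, $|c|\le CD$, and $c-b_+L\ge-\frac12$. These hold in every row of Table 1, so Theorem 1 follows.

Appendix F then applies with $\kappa_1=c-a_+M-b_+L$ and $\kappa_2=c-a_+M$, whose limiting signs give the thresholds. For PBA with $\alpha<\frac12$ we have $\kappa_1=0$, which is why that case is excluded. $\square$

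## H Proof of Proposition 1

The function $\phi_\alpha$ is continuous on $[0,\infty)$, and $\phi_\alpha(y)-(\frac12-\alpha)\log y$ converges as $y\to\infty$. It therefore attains its minimum at some $y_0$. Put

$$e_N(y)=\phi_\alpha(y)-\phi_\alpha(y_0)+\phi_\alpha(N-y)-\phi_\alpha(N).$$

Then $e_N(y_0)\to0$. Moreover, $e_N\ge-o(1)$ uniformly on $[0,N^{1/4}]$, and $e_N\to\infty$ uniformly on $[N^{1/4},N/2]$.

Let $\hat S=-\sum X\log(X/N)$ and $y_m=\min(v_{m1},v_{m2})$. By (8), up to a term independent of $x$ and an error $O(\log N)$, the objective is

$$\tilde F(x)=Q(x)-\hat S+\sum_me_N(y_m).$$

The variables $\xi_m=2\sqrt N(X_{1m}/N-\frac12)$ are independent, identically distributed, and asymptotically standard normal. Their fourth moments are bounded.

**Allocations with $n_2\le\varepsilon n$.** By (11) and Pinsker's inequality,

$$Q(x)-\hat S\ge\frac12\sum_m\Big\{\xi_m-2\sqrt N\Big(\frac{A_{1m}}N-\frac12\Big)\Big\}^2.$$

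At most $2\varepsilon M$ documents have $v_{m2}>N/2$. Every other document satisfies either $y_m>N^{1/4}$ or $|A_{1m}/N-u_{11}/n_1|\le N^{-3/4}$. Thus, for each fixed $K$,

$$\frac{\tilde F(x)}M\ge\inf_{z\in\mathbb R}\frac1M\sum_m\min\Big\{K,\frac{(\xi_m-z)^2}2\Big\}-2\varepsilon K-o(1).$$

The functions being averaged are uniformly bounded and uniformly Lipschitz. Their averages therefore converge in probability to Gaussian expectations, uniformly in $z$. By symmetry and unimodality, the expectation is smallest at $z=0$, where it tends to $\frac12$ as $K\to\infty$. For suitable $K$ and $\varepsilon$, all these allocations have $\tilde F(x)\ge0.45M$ with probability tending to one.

**A better allocation.** Take $x_{lmh}=X_{lm}\Theta_{mh}$, where $\Theta_{m1}=1-y_0/N$ if $\xi_m\ge0$ and $\Theta_{m1}=y_0/N$ otherwise. In (3), substitute this $\Theta$ together with

$$B_{11}=\frac12+\frac1{2\sqrt N},\qquad B_{12}=\frac12-\frac1{2\sqrt N}.$$

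Bounding the Kullback–Leibler divergence by the chi-square divergence gives

$$\frac{\tilde F(x)}M\le\frac1M\sum_m(|\xi_m|-1)^2+o_p(1)=2-2\sqrt{2/\pi}+o_p(1).$$

The limit is less than $0.41$. Hence, with probability tending to one, no solution has $n_2\le\varepsilon n$. The same argument applies to $n_1$. $\square$
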